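# The real line is optimal for continuous algebraic proofs by picture

Claude

*Autonomous unpublished manuscript*

**Keywords:** Integer programming, Proof by picture, Convex hull, Probability measure, Knapsack polytope, Lower bound

**Abstract**

The method of Zuckerberg (2016) certifies a convex hull formulation by drawing, for each of its points, $n$ sets in an arbitrary measure space. Suppose that the $i$th set is defined by polynomial inequalities in $r_i$ parameters that vary continuously with the point. We show that every point can then be drawn on the real line with at most $r_i$ breakpoints in the $i$th set, so the choice of space saves nothing. We also determine, for fixed $k\ge3$ and including the leading constant, the worst-case number of breakpoints for binary knapsack sets with at most $k$ nonzeros. It has order $n^{(k-2)/(k-1)}$, and families of sets with box dimension of this order are necessary in every measure space. For $k=2$, two intervals per set suffice.

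## 1. Introduction

The proof by picture method originates in [15] and is developed in [16]. By Theorem 7 of [16], a point $x$ lies in the convex hull of $\mathcal F\subseteq\{0,1\}^n$ if some probability space contains sets of measures $x_1,\dots,x_n$ that obey the logical constraints of $\mathcal F$. The method is used there to settle a conjecture from [5], a study of integer vectors that satisfy a knapsack constraint and have component sum at most 2. Later applications to 0/1 polytopes draw the sets in $[0,1)$ (see [10,1]), and the main theorem of [12] can be read as a picture for matroid polytopes with one circular arc per set.

The interval $[0,1)$ always suffices (Theorem 4 in [10]). That reduction, however, takes no account of how simple the original picture was, and combined with Carathéodory's theorem it gives only $n$ breakpoints per set. Whether richer spaces allow simpler proofs was raised by Zuckerberg as a direction for research (see Section 2.3 of [1]).

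We study this question with simplicity measured by the number of real parameters that specify each set. The main result, Theorem 6, concerns sets defined by polynomial inequalities in parameters that depend continuously on $x$. It converts $r_i$ parameters in any measure space into $r_i$ breakpoints on the line, for all $i$ simultaneously. One consequence is that such a proof with two parameters per set forces the integer decomposition property. Theorem 12 drops both hypotheses, at the cost of a factor $O(\log^2 n)$, for pictures with affinely independent support. There, parameters are counted by the largest box dimension of the families of sets used.

We then ask how far simple pictures extend when the bound 2 of [5] is replaced by $k$, for binary vectors. Two intervals per set suffice for $k=2$. For $k=3$ the worst case is $(1+o(1))\sqrt{2n}$ breakpoints, and Theorems 14 and 15 give the asymptotic answer for every fixed $k\geq 3$. Up to a factor $2+o(1)$, the lower bound also holds for box dimension, with no assumption on the space or on how the pictures are chosen.

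## 2. Pictures and their parameters

Throughout, $\mathcal F\subseteq\{0,1\}^n$ is nonempty and $P=Conv(\mathcal F)$. As in [16], $(U,\mathcal L)$ is an arbitrary algebra of sets and $\xi$ is a finitely additive probability measure on it.

**Definition 1.**

1. Given $S_1,\dots,S_n\in\mathcal L$, the "atom" of $y\in\{0,1\}^n$ is $\bigcap_{y_i=1}S_i\cap\bigcap_{y_i=0}S_i^c$. The "support" is the set of $y$ whose atoms have positive measure. The sets are a "picture of $x$" if $\xi(S_i)=x_i$ for all $i$ and the support is contained in $\mathcal F$.

2. A "line picture" is obtained by cutting $[0,1)$, with Lebesgue measure, into consecutive intervals labelled $y^1,\dots,y^q\in\mathcal F$. The set $S_i$ is the union of the intervals with $y^j_i=1$, and it has a "breakpoint" for each $j$ with $y_i^j\ne y_i^{j+1}$.

3. We write $\beta(\mathcal F)$ for the least $t$ such that every $x\in P$ has a line picture with at most $t$ breakpoints per set.

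4. A "scheme" for $\mathcal F$ consists of families $S_i:\Theta_i\to\mathcal L$ and maps $\varphi_i:P\to\Theta_i$ such that $S_1(\varphi_1(x)),\dots,S_n(\varphi_n(x))$ is a picture of $x$ for every $x\in P$.

5. A family $S:\Theta\to\mathcal L$ is "algebraic with $r$ parameters" if $\Theta$ is a semialgebraic set of dimension at most $r$, and $S(\theta)$ is a fixed finite expression of unions, intersections and complementations in sets
$$\{u\in U: p_j(u,\theta)\ge0\}.$$
Here each $p_j$ is a polynomial in $\theta$ whose finitely many coefficients are arbitrary real functions of $u$. A scheme is algebraic if all its families are.

6. A scheme "has $c$ cases" if there are closed sets $\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_c=P$ such that the restriction of each $\varphi_i$ to each $Z_\nu\setminus Z_{\nu-1}$ is continuous. It is "continuous" if it has one case.

**Remark 2.** A proof by picture of a formulation for $P$ supplies a scheme. Algebraic families include intervals, boxes, polygons, balls and halfspaces in any dimension and under any measure, together with their Boolean combinations. Fixed sets, however complicated, cost no parameters. For example, the McCormick picture
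$$[0,x_1),\qquad [x_1-x_3,\ x_1+x_2-x_3),\qquad [x_1-x_3,\ x_1)$$
of [10] is a continuous algebraic scheme with $1$, $2$ and $2$ parameters.

Two facts will be used repeatedly. First, the measures of the atoms express $x$ as a convex combination of the support, so the support lies in every face of $P$ that contains $x$. Second, deleting labels from a sequence never increases the number of breakpoints.

The atoms of a scheme cannot in general be laid out economically on the line. The sets $\{u\in[0,1)^n:u_i<x_i\}$ have one parameter each, but they form up to $2^n$ atoms. We will instead stand at one generalized point of $U$ and watch the atoms pass by as $x$ moves.

That point is an ultrafilter $\mathcal U$ on $U$. Recall that membership in $\mathcal U$ commutes with finite unions, intersections and complementations, and that every map from $U$ to a compact metric space has a limit along $\mathcal U$. The first lemma is an instance of the definability of types over the reals (see [13]). We give a direct proof.

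**Lemma 3.** *If $S:\Theta\to\mathcal L$ is an algebraic family and $\mathcal U$ is an ultrafilter on $U$, then $\{\theta\in\Theta:S(\theta)\in\mathcal U\}$ is semialgebraic.*

**Proof.** It is enough to treat a single inequality $p(u,\theta)\ge0$. Write $p(u,\theta)=\langle\psi(u),v(\theta)\rangle$, where $v(\theta)$ is a vector of monomials. It then suffices to show that for any finite dimensional Euclidean space $V$ and any $\psi:U\to V$, the set
$$K=\big\{v\in V:\{u:\langle\psi(u),v\rangle\ge0\}\in\mathcal U\big\}$$
is semialgebraic. We use induction on $\dim V$.

If $\{u:\psi(u)=0\}\in\mathcal U$, and in particular if $V=\{0\}$, then $K=V$. Otherwise $\psi(u)/\|\psi(u)\|$ converges along $\mathcal U$ to a unit vector $w$. Then $K$ contains every $v$ with $\langle w,v\rangle>0$ and no $v$ with $\langle w,v\rangle<0$. For $v\in w^\perp$ we may replace $\psi(u)$ by its orthogonal projection onto $w^\perp$, so $K\cap w^\perp$ is semialgebraic by induction. ■

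The next lemma is where the number of parameters enters. It iterates the set of discontinuities of a function, a device used in [11].

**Lemma 4.** *Let $\Theta$ be semialgebraic of dimension at most $r$, and let $f:\Theta\to\{0,1\}$ have semialgebraic fibres. There is a function $d:\Theta\to\{0,\dots,r\}$ such that every $\theta$ has a neighborhood in $\Theta$ whose points $\theta'$ all satisfy*
$$d(\theta')<d(\theta)\quad\text{or}\quad\big(d(\theta'),f(\theta')\big)=\big(d(\theta),f(\theta)\big).\tag{1}$$

**Proof.** Put $D_0=\Theta$, and let $D_{j+1}$ consist of the points of $D_j$ at which the restriction of $f$ to $D_j$ is not locally constant. If $A$ and $B$ are the two fibres of this restriction, then
$$D_{j+1}=(\overline A\cap B)\cup(\overline B\cap A)\subseteq(\overline A\setminus A)\cup(\overline B\setminus B).$$
Every nonempty semialgebraic set $X$ has semialgebraic closure and satisfies $\dim(\overline X\setminus X)<\dim X$, where $\dim\emptyset=-1$ (Chapter 2 of [3]). Hence all $D_j$ are semialgebraic and $D_{r+1}=\emptyset$.

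Let $d(\theta)$ be the largest $j$ with $\theta\in D_j$. If $d(\theta)=j$, there is an open neighborhood $W$ of $\theta$ such that $f$ is constant on $W\cap D_j$. Then $W$ misses $D_{j+1}$, and (1) holds on $W$. ■

We also need a statement of Sperner type. Its last step is the degree argument behind the polytopal Sperner lemma [7], and the passage from a finite poset to its chains is in the spirit of [14].

**Lemma 5.** *Let $(\Pi,\preceq)$ be a finite poset, and let $g:P\to\Pi$ be such that every $z\in P$ has a neighborhood on which $g\succeq g(z)$. Let $Y:g(P)\to P$ be such that $Y(g(z))$ lies in every face of $P$ containing $z$. Then every $x\in P$ lies in $Conv\{Y(\pi):\pi\in C\}$ for some chain $C\subseteq g(P)$.*

**Proof.** Enumerate $g(P)$ as $\pi_1,\dots,\pi_m$ so that $\pi_l\preceq\pi_j$ implies $l\le j$, and put $X_j=g^{-1}(\pi_j)$. The hypothesis on $g$ gives
$$X_j\cap\overline{X_l}\ne\emptyset\ \Longrightarrow\ \pi_j\preceq\pi_l.\tag{2}$$
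We construct in turn relatively open sets $V_1,\dots,V_m\subseteq P$ such that $V_1\cup\dots\cup V_j$ contains $X_1\cup\dots\cup X_j$, and $\overline{V_j}$ misses the union $B_j$ of the following closed sets:

(a) the faces of $P$ that do not contain $Y(\pi_j)$;

(b) the sets $\overline{X_l}$ with $\pi_j\not\preceq\pi_l$;

(c) the sets $\overline{V_l}$ with $l<j$ and $\pi_l\not\preceq\pi_j$.

Suppose $V_1,\dots,V_{j-1}$ have been chosen. The set $X_j$ misses the sets in (a) by hypothesis, and those in (b) by (2). It also misses those in (c), because $\pi_l\not\preceq\pi_j$ implies $\overline{X_j}\subseteq B_l$, and $\overline{V_l}$ misses $B_l$. So $X_j\cap B_j=\emptyset$.

By (2), $\overline{X_j}\subseteq X_1\cup\dots\cup X_j$. The compact set $\overline{X_j}\setminus(V_1\cup\dots\cup V_{j-1})$ is therefore contained in $X_j$, and is disjoint from $B_j$. Take for $V_j$ an open neighborhood of it whose closure misses $B_j$. This completes the construction.

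The $V_j$ cover $P$. Let $w_1,\dots,w_m$ be a continuous partition of unity with $w_j=0$ outside $V_j$, and define
$$\Phi(z)=\sum_{j=1}^m w_j(z)Y(\pi_j).$$
By (c), the $\pi_j$ with $w_j(z)>0$ form a chain, so it remains to show that $\Phi$ is onto $P$. This is trivial if $P$ is a point. Otherwise, note that by (a) the map $\Phi$ sends each face into itself. The homotopy $(1-t)z+t\Phi(z)$ thus keeps the relative boundary of $P$ in the relative boundary, and $\Phi$ has Brouwer degree one at every relative interior point. Its image contains the relative interior and is compact, so it equals $P$. ■

These three lemmas combine to give the main result.

**Theorem 6.** *Suppose that $\mathcal F$ has an algebraic scheme with $c$ cases, on any probability space, in which $S_i$ has $r_i$ parameters. Then every $x\in P$ has a line picture in which, for each $i$, the $i$th set has at most $c(r_i+1)-1$ breakpoints. For a continuous scheme the bound is $r_i$.*

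**Proof.** The sets of measure one have the finite intersection property, so some ultrafilter $\mathcal U$ on $U$ contains all of them. Every member of $\mathcal U\cap\mathcal L$ has positive measure, since otherwise its complement would also belong to $\mathcal U$.

Put $f_i(\theta)=1$ if $S_i(\theta)\in\mathcal U$, and $f_i(\theta)=0$ otherwise. By Lemma 3, we can apply Lemma 4 to $f_i$ and obtain $d_i:\Theta_i\to\{0,\dots,r_i\}$. For $z\in P$ define $g(z)=(\nu,\delta,y)$ by
$$z\in Z_\nu\setminus Z_{\nu-1},\qquad\delta_i=d_i(\varphi_i(z)),\qquad y_i=f_i(\varphi_i(z)),$$
and put $Y(\nu,\delta,y)=y$.

In the picture of $z$, the atom of $y$ is an intersection of $n$ members of $\mathcal U$, so it has positive measure. Thus $y$ belongs to $\mathcal F$ and, by Remark 2, to every face containing $z$.

Declare $(\nu,\delta,y)\preceq(\nu',\delta',y')$ if either $\nu<\nu'$, or $\nu=\nu'$ and for every $i$,
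$$\delta_i'<\delta_i\quad\text{or}\quad(\delta_i',y_i')=(\delta_i,y_i).\tag{3}$$
This is a partial order on a finite set. Let $z\in Z_\nu\setminus Z_{\nu-1}$. Since $Z_{\nu-1}$ is closed, every $z'$ close enough to $z$ has case number $\nu'\ge\nu$. If $\nu'=\nu$ and $z'$ is close enough, then (3) follows from (1) and the continuity of the $\varphi_i$ on that case. So $g\succeq g(z)$ near $z$.

By Lemma 5, any $x\in P$ is a convex combination of the vectors $y$ on a chain. List the chain in increasing order, and use the coefficients as the lengths of the intervals of a line picture. The list splits into at most $c$ blocks on which $\nu$ is constant. By (3), within a block $\delta_i$ never increases, and it decreases whenever $y_i$ changes. Hence $y_i$ changes at most $r_i$ times within each block, and at most $c-1$ times between blocks. ■

The existence of a simple picture, in whatever space, therefore has arithmetic consequences.

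**Corollary 7.** *Suppose that $\mathcal F$ has a continuous algebraic scheme with $r\ge1$ parameters per set. For every $x\in P$ and every positive integer $N$ there are $N$ points of $\mathcal F$, not necessarily distinct, whose sum differs from $Nx$ by less than $\lceil r/2\rceil$ in each coordinate. In particular, if $r\le2$, then $P$ has the integer decomposition property.*

**Proof.** Take the line picture of Theorem 6, with labels $y^1,\dots,y^q$ and cut points $t_1,\dots,t_{q-1}$. Then
$$x_i=y_i^q+\sum_{j<q}(y_i^j-y_i^{j+1})\,t_j .$$
At most $r$ coefficients in this sum are nonzero, and they alternate between $1$ and $-1$. Replacing each $t_j$ by $\lfloor Nt_j\rfloor/N$ thus changes $Nx_i$ by less than $\lceil r/2\rceil$, and produces an average of $N$ points of $\mathcal F$. If $r\le2$ and $Nx$ is integral, the change is zero. ■

For example, the perfect matching polytope of the Petersen graph has no continuous algebraic scheme with two parameters per set. It contains the point $(1/3,\dots,1/3)$, but the graph is not 3-edge-colorable.

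For simplices, Theorem 6 determines the least number of parameters exactly.

**Corollary 8.** *If $\mathcal F$ is affinely independent, then the least $r$ for which it has a continuous algebraic scheme with $r$ parameters per set, over all probability spaces, is $\beta(\mathcal F)$. Whenever $n+1$ is a power of two, there is such an $\mathcal F$ with $\beta(\mathcal F)\ge(n+1)/2$.*

**Proof.** Theorem 6 gives $r\ge\beta(\mathcal F)$. Conversely, a line picture of the barycenter uses every point of $\mathcal F$. Take one with at most $\beta(\mathcal F)$ breakpoints per set and delete repeated labels. Draw each $x$ with the labels in this order, using its barycentric coordinates as lengths. The cut points are affine functions of $x$, and each set is specified by at most $\beta(\mathcal F)$ of them.

For the example, take a Hadamard matrix of order $n+1$ whose first column is all ones. Delete that column and replace $-1$ by $0$. The rows are affinely independent, and any two differ in $(n+1)/2$ coordinates. A line picture of their barycenter changes label at least $n$ times, so its $n$ sets have at least $n(n+1)/2$ breakpoints in total. ■

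## 3. Pictures without continuity

If the families and the maps $\varphi_i$ are both arbitrary, a single real number can encode all of $x$. For general schemes we therefore count parameters by the size of the family.

**Definition 9.** Define the distance between $S,S'\in\mathcal L$ as $\xi(S\triangle S')$. A family has "box dimension at most $r$" if, as $\varepsilon\to0$, it contains at most $\varepsilon^{-r-o(1)}$ sets at pairwise distance at least $\varepsilon$.

The following lemma, proved by the sampling argument of [8], shows that this count never exceeds the previous one.

**Lemma 10.** *An algebraic family with $r$ parameters has box dimension at most $r$.*

**Proof.** Take $M\ge2$ members at pairwise distance at least $\varepsilon$. Choose a point in each nonempty atom that they form, and give it the measure of that atom. Draw $s=\lceil2\varepsilon^{-1}\ln M\rceil$ of these points independently. Two given members agree on the sample with probability at most $M^{-2}$, so some sample distinguishes all $M$ members.

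The trace of $S(\theta)$ on the sample is determined by the signs of $O(s)$ polynomials of bounded degree in $\theta$. By [2], such polynomials realize $O(s^r)$ sign vectors on a fixed real algebraic set of dimension at most $r$. We apply this to the Zariski closure of $\Theta$, which has the same dimension as $\Theta$ [3]. Thus $M=O((\varepsilon^{-1}\ln M)^r)$, which gives $M\le\varepsilon^{-r-o(1)}$. ■

For $T\subseteq\{0,1\}^n$ and $I\subseteq\{1,\dots,n\}$, let $T_I$ be the projection of $T$ onto the coordinates in $I$.

**Lemma 11.** *Consider a scheme whose families have box dimension at most $r$. Let $T\subseteq\mathcal F$ be affinely independent. Suppose that the set $X$ of points whose pictures have support contained in $T$ has positive outer Lebesgue measure in the affine hull of $T$. Then $|T_I|\le1+r|I|$ for every $I$.*

**Proof.** Assume $|T_I|\ge2$. Summing barycentric coordinates over the points of $T$ with the same projection defines an affine map $L$ from $Conv(T)$ onto a simplex of dimension $|T_I|-1$. Preimages of null sets under $L$ are null, so $L(X)$ has positive outer measure. Covering it by cubes of side $O(\varepsilon)$ therefore takes $\Omega(\varepsilon^{-(|T_I|-1)})$ cubes.

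For $x\in X$, the coordinates of $L(x)$ are the measures of atoms formed by the sets $S_i(\varphi_i(x))$, $i\in I$. Fix a maximal subfamily of each family with pairwise distances at least $\varepsilon$. Replacing each set by a member of this subfamily within distance $\varepsilon$ changes each atom's measure by at most $|I|\varepsilon$. So $L(X)$ is covered by $\varepsilon^{-r|I|-o(1)}$ cubes of side $2|I|\varepsilon$. Letting $\varepsilon\to0$ gives the result. ■

The reweighting method of [6] turns this into an ordering. The hypothesis on supports below holds for decompositions of Carathéodory type, and for every scheme if $P$ is a simplex.

**Theorem 12.** *Let $n\ge2$ and $r\ge1$. Suppose that $\mathcal F$ has a scheme whose families have box dimension at most $r$ and whose pictures all have affinely independent support. Then $\beta(\mathcal F)=O(r\log^2n)$, with an absolute implied constant.*

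**Proof.** Call $T\subseteq\mathcal F$ essential if the points whose pictures have support $T$ form a set of positive outer measure in the affine hull of $P$. The union of $Conv(T)$ over essential $T$ is closed and misses only a null subset of $P$, so it equals $P$. It is thus enough to order each essential $T$ with $O(r\log^2n)$ changes per coordinate. Such a $T$ has the same affine hull as $P$, so Lemma 11 applies to it.

Give the coordinates arbitrary positive weights, and let $T'\subseteq T$ have $N\ge2$ points. Let $\eta$ be the least fraction of the total weight on which two distinct points of $T'$ differ. Sample $s=\lfloor(N-2)/r\rfloor$ coordinates independently, with probabilities proportional to the weights. By Lemma 11, two points of $T'$ always agree on the sample. Hence $1\le N^2e^{-\eta s}$. Since $\eta\le1$ and $N/r\le s+3$,
$$\eta\le r(2\ln N+3)/N.\tag{4}$$

Start with $T'=T$ and unit weights. Repeatedly join a pair attaining $\eta$ by an edge, double the weights of the coordinates in which the pair differs, and delete one of the two points from $T'$. When one point remains, the edges form a spanning tree of $T$. By (4) and $|T|\le n+1$, the final total weight is at most $n\exp(O(r\log^2n))$.

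A coordinate that changes along $\kappa$ edges has final weight $2^\kappa$, so $\kappa=O(r\log^2n)$. Walk around the tree, using each edge twice, and list the points in the order of first visit. The coordinate changes at most $2\kappa$ times in this list. ■

## 4. Knapsack sets with few nonzeros

We turn to the binary sets of the kind studied in [5], with a general cardinality bound:
$$\mathcal K(a,b,k)=\Big\{y\in\{0,1\}^n:\ \sum_i a_iy_i\ge b,\ \sum_i y_i\le k\Big\}.$$
Write $\gamma_h=(h!)^{-1/h}$, and identify binary vectors with subsets of $\{1,\dots,n\}$. In a list of sets, a "run" of an element is a maximal block of consecutive sets containing it. Runs become intervals in a line picture. For a family $\mathcal E$ of distinct sets, let $\rho(\mathcal E)$ be the minimum, over its orderings, of the largest number of runs of an element.

**Lemma 13.** *Let $h,\ell$ be positive integers, and let the members of $\mathcal E$ have size at most $h$. Suppose that $|\mathcal G|\le\ell\,|\bigcup\mathcal G|$ for every family $\mathcal G$ of $h$-element members of $\mathcal E$. Then there is a family $\mathcal E'$ of at most $|\mathcal E|$ sets of size at most $h-1$ with $\rho(\mathcal E)\le\rho(\mathcal E')+\ell$.*

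**Proof.** By Hall's theorem, applied with $\ell$ copies of each element, we can select one element from each $h$-element member so that no element is selected more than $\ell$ times. Remove its selected element from each such member, and leave the smaller members unchanged. Let $\mathcal E'$ be the family of distinct remainders.

Order $\mathcal E'$ optimally, and replace each remainder by the members of $\mathcal E$ that produce it. The positions containing an element $i$ are those whose remainder contains $i$, which form at most $\rho(\mathcal E')$ runs, and at most $\ell$ others. ■

The resulting upper bound uses only the cardinality constraint.

**Theorem 14.** *If every point of $\mathcal F$ has at most $k\ge2$ nonzeros, then every $x\in P$ has a line picture in which each set consists of at most*
$$1+\sum_{h=1}^{k-1}\Big\lceil\gamma_h(n+1)^{1-1/h}\Big\rceil$$
*intervals. For $k=2$ this is two intervals. For fixed $k\ge3$ it gives $\beta(\mathcal F)\le(2\gamma_{k-1}+o(1))\,n^{(k-2)/(k-1)}$.*

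**Proof.** Choose an affinely independent $\mathcal E\subseteq\mathcal F$ with $x\in Conv(\mathcal E)$, so that $|\mathcal E|\le n+1$. Its $k$-element members lie on a hyperplane that misses the origin, so they are linearly independent. Lemma 13 therefore applies with $h=k$ and $\ell=1$.

Next apply it for $h=k-1,\dots,1$ in turn. A family $\mathcal G$ of at most $n+1$ distinct $h$-sets, whose union has $m$ elements, satisfies $|\mathcal G|\le m^h/h!$. Hence
$$|\mathcal G|=|\mathcal G|^{1-1/h}|\mathcal G|^{1/h}\le\gamma_h(n+1)^{1-1/h}\,m,$$
and we may take $\ell=\lceil\gamma_h(n+1)^{1-1/h}\rceil$. The final family is $\{\emptyset\}$, which has no runs. For the last assertion, each interval contributes at most two breakpoints, and the term $h=k-1$ dominates the sum. ■

A single knapsack constraint with small weights attains this bound, and the results of Sections 2 and 3 carry the lower bound to other measure spaces.

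**Theorem 15.** *Fix $k\ge3$, and put $R(n)=\gamma_{k-1}\,n^{(k-2)/(k-1)}$. For all large $n$ there are positive integers $a_1,\dots,a_n,b$, each $O(n)$, such that $\mathcal K=\mathcal K(a,b,k)$ has the following properties.*

1. *$\beta(\mathcal K)=(2+o(1))R(n)$.*
2. *Every continuous algebraic scheme for $\mathcal K$, on any probability space, needs at least $(2-o(1))R(n)$ parameters for some set.*
3. *Every scheme for $\mathcal K$, on any probability space, has a family of box dimension at least $(1-o(1))R(n)$.*

**Proof.** Put $h=k-1$. Let $m$ be the largest integer with $m+\binom mh\le n$, and put $N=\binom mh$. Then $N=(1-o(1))n$ and $m=(1+o(1))(h!\,n)^{1/h}$, so
$$(N-1)/m=(1+o(1))R(n).\tag{5}$$
By the Bose–Chowla theorem [4], there are positive integers $w_1,\dots,w_m$, each $O(m^h)$, such that distinct $h$-subsets $e\subseteq\{1,\dots,m\}$ have distinct sums $w(e)$. (Powers of two would serve if the size of the weights were of no concern.) Put $b=2k\max_j w_j+1$. Take $m$ small items of weights $w_1,\dots,w_m$, and for each $h$-subset $e$ one large item of weight $b-w(e)$. Give the remaining items weight 1.

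Consider the face on which the knapsack and cardinality constraints are tight and the remaining items are unused. Any $k$ small items weigh less than $b$, while any two large items weigh more than $b$. A vertex of this face therefore consists of the large item of some $e$ and $h$ small items of total weight $w(e)$. These small items must be the elements of $e$. Conversely, each $e$ gives such a vertex. The vertex set $T$ of the face thus has $N$ points, and it is affinely independent because each point has its own large item.

A line picture of the barycenter of $T$ uses all points of $T$ and no others. It changes label at least $N-1$ times, and each change affects at least two small items. Some small item therefore has at least $2(N-1)/m$ breakpoints. Together with (5) and Theorem 14, this proves the first statement. The second follows from Theorem 6.

In any scheme, every point of $Conv(T)$ has a picture with support contained in $T$. Let $I$ be the set of small items, so that $|T_I|=N$. If all families have box dimension at most $r$, then Lemma 11 gives $N\le1+rm$. The third statement now follows from (5). ■

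The same face occurs when the knapsack inequality is reversed, so Theorem 15 also holds for packing sets. By Lemma 10, its third statement bounds the number of parameters of every algebraic scheme, however discontinuous. Thus $k=2$ is the largest cardinality bound for which all these knapsack sets can be drawn with a bounded number of parameters per set.

## 5. Concluding remarks

Theorem 6 compares the number of parameters in the sets. It obtains the line picture by a degree argument, and gives no short formula for the breakpoints. A richer space may still make a picture easier to find.

Theorems 6 and 12 leave open the case of algebraic schemes that have both many cases and affinely dependent supports. We do not know whether $r\geq 1$ parameters per set then imply $\beta(\mathcal F)\le r\,(\log n)^{O(1)}$.
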